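# Multi-Agent Multi-Armed Bandits with Changing Rewards and Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that play the same $K$-armed bandit for $T$ steps while its mean rewards change. The horizon consists of an unknown number $L$ of phases. Within a phase one arm stays nearly optimal, and the means are otherwise arbitrary. We give an algorithm, Limited Communication Tracking (LC-TRACK), under which every agent has dynamic regret $\tilde O(\sqrt{LKT/N}+L)$ and exchanges $\tilde O(L)$ bits in total. Sharing every observation would not give a better rate. We also determine, up to logarithmic factors, the best regret attainable with $B$ communication rounds. It is $\sqrt{LKT}$ when $B\le L/8$, and it is
$$\sqrt{LKT/N}+L\sqrt{T/B}$$
once $B$ exceeds $L$ by a polylogarithmic factor. Polylogarithmically many rounds per phase therefore suffice when $N\le K$, while for larger teams a single change forces about $N/K$ rounds. On a connected graph of diameter $D$, the regret bound grows only by an additive $\tilde O(DL)$.

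## I. Introduction

A team of $N$ agents repeatedly chooses among the same $K$ arms. Each agent sees only its own rewards and may send messages to the others, and the team wants both regret and traffic to be small. Think of a news site whose servers each choose a headline for their own readers. Pooling the clicks finds the best headline sooner. But the best headline is replaced from time to time without notice, and click rates move through the day even while it stays the same.

For fixed reward distributions the problem is well understood. Agarwal, Aggarwal and Azizzadenesheli (2021) set the goal of matching a "super agent" that holds all the data and has regret $\tilde O(\sqrt{KT/N})$ per agent. Assuming $K\gg N$, their LCC-UCB algorithm splits the arms among the agents, exchanges arm indices $O(\log T)$ times, and obtains $\tilde O(\sqrt{(K/N+N)T})$. Other protocols reach the super agent's rate with logarithmically many rounds whatever the ratio of $N$ to $K$ (Wang et al., 2020). These protocols speak less and less often, which is safe only because old conclusions remain true. Under LCC-UCB, one change early in the longest epoch can cause linear regret.

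Now suppose there are $L$ phases. Agents that never communicate have minimax regret about $\sqrt{LKT}$. Agents that share everything after every step cannot beat $\sqrt{LKT/N}$. Periodically restarting a stationary protocol saves messages, but even when tuned with $L$ it guarantees only about $(LK/N)^{1/3}T^{2/3}$. We ask how much communication is needed to keep up with the super agent.

Our algorithm, LC-TRACK, keeps up using $\tilde O(L)$ bits per agent, without knowing $L$. Its traffic is governed by how often the best arm is replaced, even if every mean moves at every step. The agents follow a common leader arm and test the other arms against it, at randomly chosen precisions, on windows of all lengths. When the leader is beaten, an alarm names the window in which this happened. That name lets the agents discard half of the candidate leaders on average, without comparing their statistics.

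We prove matching lower bounds, even for protocols with unbounded messages that convey information by staying silent. Together the bounds give the trade-off stated in the abstract. They also explain the condition $N\ll K$ of Agarwal et al. For stationary rewards it is unnecessary. Once a change is possible it is, up to logarithms, exactly the condition under which polylogarithmically many rounds suffice.

Finally, we extend the algorithm to any connected network. The diameter enters the regret additively and the degree does not enter at all.

## II. Related Works

Cooperative stationary bandits with little communication were studied by Hillel et al. (2013), Wang et al. (2020) and Yang et al. (2023), and on graphs by Barnea et al. (2025). Dividing the arms and exchanging recommendations is the approach of Sankararaman et al. (2019), Chawla et al. (2020) and Agarwal et al. (2021), and we adopt it. The round lower bounds for stationary problems are at most logarithmic (Tao et al., 2019; Karpov and Zhang, 2024).

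For one agent, changing rewards were treated by Garivier and Moulines (2011) and Besbes et al. (2014). Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) removed the need to know the amount of change by re-exploring at random on many time scales. Abbasi-Yadkori et al. (2023) count only changes of the best arm. Suk and Kpotufe (2022) count only significant changes, and our phases are their notion rescaled to $N$ agents.

Our random schedule is a sparser form of this re-exploration. The usual schedules examine the $k$-th window of a given length fully with probability about $k^{-1/2}$, which would require polynomially many joint measurements. We use probability about $1/k$, together with cheaper partial examinations. Testing arms against one candidate and pruning when it loses goes back to the Interleaved Filter of Yue et al. (2012). Suk and Agarwal (2023) use a candidate arm for changing preferences. Our running sums use the binary-tree counter of Dwork et al. (2010) and Chan et al. (2011).

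Several agents in a changing environment appear in Li et al. (2021) and Cheng and Maghsudi (2023). Peng (2026) studies heterogeneous agents whose common best arm changes rarely, with records flooded through the network. Adversarial models (Kanade et al., 2012; Cesa-Bianchi et al., 2019) compare with one fixed arm, and their regret cannot fall below $\sqrt T$ however large the team is. To our knowledge, no earlier work attains the centralized dynamic regret with polylogarithmic communication per change, or determines the number of rounds this takes.

## III. Problem Formulation

There are $N\ge1$ agents, $K\ge2$ arms and $T\ge2$ steps, and these three numbers are known. For each step $t$ and arm $a$, a distribution on $[0,1]$ with mean $\mu_t(a)$ is fixed before play begins. At step $t$, agent $n$ plays an arm $i_n(t)$ and observes a draw from its distribution, independent of all other draws. With $\Delta_t(a)=\max_b\mu_t(b)-\mu_t(a)$, the dynamic regret of agent $n$ is
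$$R_n(T)=\mathbb E\sum_{t=1}^T\Delta_t(i_n(t)).$$

An arm $a$ is *safe* on an interval $P$ if
$$\sum_{t\in I}\Delta_t(a)\le\sqrt{K|I|/N}\qquad\text{for every interval }I\subseteq P. \tag{1}$$
Fix a smallest partition of $[T]$ into intervals that each have a safe arm. We call these intervals *phases* and let $L$ be their number. Thus $L-1$ is at most the number of times the best arm changes. The agents know neither $L$ nor the phases.

Until Section VII, any two agents can communicate directly. After any step, and before the first, an agent may decide from what it has seen to send messages. Recipients may answer before the next step. Each occasion on which at least one message is sent is a *round*. The bits *exchanged* by an agent are those it sends or receives. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(KNT)$.

## IV. LC-TRACK Algorithm

The algorithm has one parameter, a power of two $g$ with $1\le g\le\max(1,N/K)$. A smaller $g$ uses fewer rounds. Put
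$$\kappa=\lceil K/N\rceil,\qquad v=\kappa/g,\qquad \lambda=\lceil10\log_2(KNT)\rceil,\qquad \beta=6\lambda^3 .$$
We always have $v\ge K/N$, and the largest choice of $g$ gives $v\le2K/N$. Also, $g\ge2$ implies $\kappa=1$.

**Roles.** Each arm has an ordered *team* of $g$ agents, and each agent belongs to at most $\kappa$ teams. The first member of a team is the arm's *owner*, and the others are *helpers*. One agent also acts as coordinator. Roles are dealt by a uniformly random cyclic shift of the agents, which agent 1 draws and spreads along a binary tree before play.

The owners jointly keep a *pool* of candidate leaders, each knowing which of its own arms are in it. Time is divided into *epochs*, each with one leader $\ell$. Inside an epoch we number the steps $1,2,\dots$ from its start.

**Windows and schedule.** A dyadic interval is a set $\{(k-1)2^j+1,\dots,k2^j\}$. It is a *window* $W$ if $k\ge2$ and $(k-1)2^j<T$. Its scale is $j$, its length is $m_W=2^j$ and its index is $k_W=k$. There are fewer than $\lambda$ scales and at most $2T$ windows.

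A *schedule* assigns to each window a number $x_W\in\{1,2,4,\dots\}$. A small $x_W$ calls for a precise test. To draw a schedule, fix a prime $p\in[2T,4T]$ and give the windows distinct labels $\mathrm{id}(W)\in\mathbb Z_p$.

1. Draw $c,c'$ uniformly from $\mathbb Z_p$ and set $z_W=1+((c\cdot\mathrm{id}(W)+c')\bmod p)$. Let $x'_W$ be the least element of $\{1,2,4,\dots\}$ that is at least $k_Wz_W/p$. Call the family $(x'_W)$ a *copy*.
2. Draw $4\lambda$ independent copies and discard those with $\sum_W1/x'_W>4\lambda^3$.
3. Let $x_W$ be the minimum of $2^{\lceil\log_2k_W\rceil}$ and the values $x'_W$ of the remaining copies.

A schedule is described by $O(\lambda^2)$ bits. It gives each window an intensity, a sampling probability and a precision:
$$q_W=\min\Big(\frac g{x_W},m_W\Big),\qquad \pi_W=\frac{\min(1,q_W)}{\kappa\lambda},\qquad \theta_W=\beta\sqrt{\frac{\kappa m_W}{q_W}}=\beta\max\big(1,\sqrt{vm_Wx_W}\big).$$
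The window is *active* if $\theta_W<m_W$.

**Probes.** Every active window $W$ has a *probe* $(a,W)$ for every arm $a$, whether or not $a$ is in the pool. The probe opens when $W$ begins, and it estimates
$$X_{a,W}(t)=\sum_{s\in W,\ s\le t}\big(\mu_s(a)-\mu_s(\ell)\big).$$
Its participants are the first $\max(1,q_W)$ members of the team of $a$.

Each agent has $\kappa\lambda$ slots, one for each pair of a team and a scale, with the spare slots left empty. At step $t$, agent $n$ draws a uniform slot, a uniform $u\in[0,1]$ and a fair coin.

- Suppose the slot names a probe $(a,W)$ in which the agent is participating, and $u\le q_W$. The agent plays $a$ on heads and $\ell$ on tails. With $r$ the reward, it records $Y_{n,t}=2r/\pi_W$ on heads and $Y_{n,t}=-2r/\pi_W$ on tails for this probe.
- Otherwise the agent plays $\ell$.

For every probe that was not selected, the record is $Y_{n,t}=0$. A participant's record therefore has mean $\mu_t(a)-\mu_t(\ell)$.

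A dyadic interval $I\subseteq W$ is measured by the first $w_I=\max(1,q_W|I|/m_W)$ members of the team. When $q_W\ge2$, every $(m_W/q_W)$-th step of $W$ is a *checkpoint*. An interval with $w_I\ge2$ ends at a checkpoint.

**Algorithm 1: LC-TRACK$(g)$.** Start with all arms in the pool, and repeat the following until step $T$.

1. Each owner sends the coordinator the number of its arms in the pool and a uniformly random one of them, if there is one. If the pool is empty, it is refilled with all $K$ arms.
2. The coordinator uses the replies to draw $\ell$ uniformly from the pool. It draws an independent schedule and announces both. A new epoch begins.
3. At each step, run Algorithm 2 for all open probes, until a step $t$ at which some probe raises an alarm.
4. The coordinator announces the shortest window $W$ with an alarm at step $t$. The owners delete from the pool every remaining arm $a$ with $\hat X_{a,W}(t)<5\theta_W$. The epoch ends.

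**Algorithm 2: step $t\in W$ of an open probe $(a,W)$.**

1. For each dyadic $I\subseteq W$ ending at $t$, the helpers measuring $I$ send the owner $\sum_{s\in I}Y_{n,s}$, rounded to the nearest integer. The owner averages these numbers with its own sum to obtain $\hat X(I)$.
2. The owner splits $\{s\in W:s\le t\}$ into its maximal dyadic intervals, of which there are at most $\lambda$. It adds their estimates to obtain $\hat X_{a,W}(t)$.
3. If $\hat X_{a,W}(t)\le-3\theta_W$, the owner *closes* the probe, leaves it, and deletes $a$ from the pool. The helpers are told to leave at the first checkpoint at or after $t$.
4. If $\hat X_{a,W}(t)\ge8\theta_W$, the probe raises an *alarm*. An owner with alarms sends the coordinator the scale of the shortest such window.

Closures are announced only at checkpoints, so that all arms share the same rounds. Between checkpoints a helper protects itself. It leaves the probe as soon as the sum of its records since the preceding checkpoint, or since the start of $W$, is at most $-14\theta_W$.

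## V. Main Result

**Theorem 1.** *On every instance with $L$ phases, every agent following LC-TRACK$(g)$ has regret*
$$R_n(T)=O\big(\lambda^5(\sqrt{vLT}+L)\big).$$
*In particular, the largest choice of $g$ gives $R_n(T)=\tilde O(\sqrt{LKT/N}+L)$.*

The proof uses five lemmas. The first two concern the schedule and the estimates. The third controls the number of epochs, and the last two bound the regret of one epoch. Throughout, $\delta=(KNT)^{-6}$.

**Lemma 1 (schedule).** *Every schedule satisfies $x_W\le2k_W$ and $\sum_W1/x_W\le17\lambda^4$. Moreover, fix a set $\mathcal F$ of windows and numbers $y_W\ge1$ with $\sum_{W\in\mathcal F}\min(1,y_W/k_W)\ge8$. With probability at least $1-\delta$, some $W\in\mathcal F$ has $x_W\le y_W$.*

*Proof.* The first bound is immediate. The second follows from $\sum_W1/x_W\le4\lambda\cdot4\lambda^3+\sum_W1/k_W$ and $\sum_W1/k_W\le\lambda^2$.

In one copy the $z_W$ are uniform on $[p]$ and pairwise independent. Hence
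$$\mathbb E[1/x'_W]\le\int_0^1\min\Big(1,\frac1{k_Wu}\Big)du=\frac{1+\ln k_W}{k_W}.$$
These expectations sum to at most $\lambda^3$, so the copy is discarded with probability at most $1/4$.

Let $y'$ be the largest power of two that is at most $y_W$. Then $x'_W\le y_W$ exactly when $z_W\le py'/k_W$. Since $py'/k_W\ge1$, this has probability at least $\frac14\min(1,y_W/k_W)$. The number of such windows in $\mathcal F$ thus has mean at least $2$. By pairwise independence its variance is at most its mean, so Chebyshev's inequality shows that it is zero with probability at most $1/2$.

Each copy is therefore both kept and successful with probability at least $1/4$. All copies fail with probability at most $(3/4)^{4\lambda}\le\delta$. ∎

For the next lemmas, condition on everything that precedes an epoch. The *tape* of the epoch consists of its schedule, the agents' random draws for all remaining steps, and a reward for every agent, remaining step and arm. Giving each epoch a fresh tape does not change the law of the process. The tape is independent of the leader, and the two together determine the epoch. On a single tape we can therefore compare the runs produced by different leaders.

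**Lemma 2 (accuracy).** *There is an event $\mathcal G$, determined by the tape and of probability at least $1-\delta$, on which the following hold in the run with any leader.*

*(a) Every estimate computed by an owner satisfies $|\hat X_{a,W}(t)-X_{a,W}(t)|\le\theta_W$.*

*(b) If $t'$ is the last step at which a given agent participates in $(a,W)$, then $X_{a,W}(t')\ge-20\theta_W$.*

*Proof.* Fix the schedule, a leader and a probe, and drop the subscripts. Consider the *ideal* records, which the participants would produce if nobody left and the epoch did not end. They are independent across agents and steps, with $\mathbb EY^2\le4/\pi$ and $|Y-\mathbb EY|\le3/\pi$.

Put $\sigma^2=\kappa\lambda m/q$, so that $\sigma^2\ge\lambda$ and $\theta=6\lambda^{5/2}\sigma$. We claim that $1/\pi\le\sigma\sqrt\lambda$. If $q\ge2$, then $1/\pi=\lambda$ and the claim holds. If $q\le1$, then $1/\pi=\sigma^2/m\le\sigma$, because $\sigma\le\theta<m$.

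Before rounding, the ideal $\hat X(I)$ has variance at most $4|I|/(\pi w_I)\le4\sigma^2$. The same bound holds for a helper's sum since a checkpoint, which has at most $m/q$ terms. By Bernstein's inequality, each of these quantities is within
$$\sigma\sqrt{8\lambda}+2\sigma\lambda^{3/2}\le5\sigma\lambda^{3/2}$$
of its mean, except with probability $2e^{-\lambda}$. Including rounding, the error is at most $6\sigma\lambda^{3/2}=\theta/\lambda$.

Let $\mathcal G$ be the event that these bounds hold for all leaders, probes, intervals and helpers. There are at most $3K^2N\lambda T$ of them, and $6K^2N\lambda Te^{-\lambda}\le\delta$. On $\mathcal G$, every ideal $\hat X(t)$ is within $\theta$ of $X(t)$.

Next we show, by induction on $t$, that no helper leaves while the probe is open. Suppose the probe is still open after step $t$ and all records so far are ideal. Let $c<t$ be the preceding checkpoint, or the step before $W$, where $X(c)=0$. There was no alarm at $c$, so $X(c)<9\theta$. The probe is open, so $X(t)>-4\theta$. The helper's sum over $(c,t]$ therefore exceeds $-14\theta$, and the helper stays. Hence the owner uses only ideal records, which proves (a).

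For (b), recall that $X$ changes by at most $1\le\theta$ per step. For the owner, the probe was open after step $t'-1$, so $X(t')\ge-5\theta$. For a helper, let $c\le t'-1$ be the last checkpoint, or the step before $W$. It was not told to leave at $c$, so $X(c)\ge-4\theta$. It did not leave on its own at $t'-1$, so $X(t'-1)-X(c)\ge-15\theta$. Thus $X(t')\ge-20\theta$. ∎

Let $\mathcal P$ be the pool at the start of the epoch. Let $\mathcal P(\ell)$ be the pool at the end of the run with leader $\ell$, before any refill. If that run reaches the horizon without an alarm, set $\mathcal P(\ell)=\emptyset$.

**Lemma 3 (pool).** *On $\mathcal G$ the following hold.*

*(a) If the epoch lies inside one phase, it does not delete a safe arm of that phase.*

*(b) $\sum_{\ell\in\mathcal P}|\mathcal P(\ell)|\le|\mathcal P|^2/2$.*

*Proof.* (a) Let $a^*$ be safe, and suppose that $\{s\in W:s\le t\}$ lies in its phase. By (1) and $v\ge K/N$,
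$$X_{a^*,W}(t)\ge X_{b,W}(t)-\theta_W\qquad\text{for every arm }b. \tag{2}$$
Taking $b=\ell$ gives $\hat X_{a^*,W}(t)\ge-2\theta_W$, so no probe of $a^*$ closes. If $b$ raises an alarm in $W$, then $X_{b,W}(t)\ge7\theta_W$. By (2), $\hat X_{a^*,W}(t)\ge5\theta_W$, so $a^*$ is not deleted at the alarm either.

(b) Since $X_{\ell,W}=0$, we have $\ell\notin\mathcal P(\ell)$. It remains to show that distinct $a,b\in\mathcal P$ cannot satisfy both $b\in\mathcal P(a)$ and $a\in\mathcal P(b)$.

Suppose they do. Both runs then end with an alarm. By symmetry, assume that the run with leader $a$ ends no later than the other, at step $t$ and with announced window $W$. Arm $b$ survives this alarm, so
$$\sum_{s\in W,\ s\le t}\big(\mu_s(b)-\mu_s(a)\big)\ge4\theta_W .$$
The run with leader $b$ has the same schedule and also reaches step $t$. In that run $X_{a,W}(t)\le-4\theta_W$. By Lemma 2, the probe $(a,W)$ closes at step $t$ or earlier, and $a$ is deleted. This is a contradiction. ∎

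Part (b) uses no fixed ranking of the arms. This is why the means may move freely within a phase.

Let $\tau$ be the length of the epoch and $L'$ the number of phases that it meets.

**Lemma 4 (regret of the leader).** *Outside an event of probability at most $\delta$, on $\mathcal G$ we have*
$$\sum_{t\le\tau}\Delta_t(\ell)=O\big(\beta\sqrt{\lambda vL'\tau}+\beta\lambda L'\big).$$

*Proof.* Fix the leader. Take all steps from the second step of the epoch to the horizon and cut them at the phase boundaries. Split each piece into its maximal dyadic intervals, of which there are at most $2\lambda$. This gives a sequence of disjoint windows that does not depend on the tape.

For a window $W$ of this sequence and a step $t\in W$ with $t<\tau$, we claim that
$$\sum_{s\in W,\ s\le t}\Delta_s(\ell)<10\theta_W. \tag{3}$$
If $W$ is inactive, the sum is at most $m_W\le\theta_W$. Otherwise, let $a^*$ be safe in the phase containing $W$. By (2) the probe $(a^*,W)$ stays open. It raises no alarm at $t$, so $X_{a^*,W}(t)<9\theta_W$. Adding the regret of $a^*$, which is at most $\theta_W$, gives (3).

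Let $r_W=\sum_{s\in W}\Delta_s(\ell)$. Call $W$ *heavy* if $r_W\ge10\beta\max(1,\sqrt{vm_W})$, and in that case put
$$y_W=\frac{r_W^2}{100\beta^2vm_W}\ge1 .$$
If $x_W\le y_W$, then $10\theta_W\le r_W$. By (3), every heavy window that ends before $\tau$ therefore has $y_W<x_W\le2k_W$.

Let $\mathcal F$ be the shortest initial segment of the heavy windows with $\sum\min(1,y_W/k_W)\ge8$, if one exists. By Lemma 1, except with probability $\delta$, some window of $\mathcal F$ has $x_W\le y_W$ and so does not end before $\tau$. Whether or not $\mathcal F$ exists, the heavy windows ending before $\tau$ then satisfy $\sum\min(1,y_W/k_W)<8$. Since $y_W\le2k_W$, they satisfy $\sum y_W/k_W\le16$. Each has $k_Wm_W\le\tau$, so
$$\sum r_W^2=100\beta^2v\sum k_Wm_W\,\frac{y_W}{k_W}\le1600\beta^2v\tau .$$

At most $h=2\lambda L'$ windows of the sequence end before $\tau$. By the Cauchy–Schwarz inequality, the heavy ones contribute at most $40\beta\sqrt{vh\tau}$ and the others at most $10\beta(h+\sqrt{vh\tau})$.

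If $\tau\ge2$, the window containing $\tau$ has $k_Wm_W\le2\tau$. By (3), its steps up to $\tau$ contribute at most $11\theta_W\le11\beta(1+2\sqrt{v\tau})$. The first step of the epoch contributes at most $1$. ∎

Given the past, the leader and the schedule, the expected gap of the arm played by agent $n$ at step $t$ is
$$\Delta_t(\ell)+\sum_{(a,W)}\frac{\pi_W}2\big(\mu_t(\ell)-\mu_t(a)\big), \tag{4}$$
where the sum runs over the probes in which the agent is participating. The *probing cost* of an epoch is the second term, summed over the steps and averaged over the agents.

**Lemma 5 (probing cost).** *On $\mathcal G$, the probing cost is at most $60\beta\lambda^{3/2}\sqrt{v\tau}$.*

*Proof.* By Lemma 2(b), one participant in one probe contributes at most $10\pi_W\theta_W$. The number of participants times $\pi_W$ equals $q_W/(\kappa\lambda)$. Also $K/(N\kappa)\le1/g$ and $q_W\theta_W\le\beta\sqrt{\kappa m_Wg/x_W}$. The probing cost is therefore at most
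$$\frac{10K}{N\kappa\lambda}\sum_Wq_W\theta_W\le\frac{10\beta\sqrt v}\lambda\sum_W\sqrt{m_W/x_W},$$
where the sums run over the windows that begin during the epoch. These windows end by step $2\tau$, so their total length is at most $2\lambda\tau$. By Cauchy–Schwarz and Lemma 1, the last sum is at most $\sqrt{2\lambda\tau\cdot17\lambda^4}$. ∎

*Proof of Theorem 1.* Group the epochs into *cycles*, starting a new cycle at each refill of the pool. The leader is uniform on the pool and independent of the tape. By Lemma 3(b), each epoch therefore multiplies the expected size of the pool by at most $1/2+\delta\le0.6$. A cycle has more than $\lambda$ epochs with probability at most $K\cdot0.6^\lambda\le\delta$.

There are at most $T$ epochs. So with probability at least $1-3T\delta\ge1-1/T$, every cycle has at most $\lambda$ epochs, and every epoch satisfies $\mathcal G$ and the bound of Lemma 4.

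On this event, Lemma 3(a) shows that a cycle followed by a refill cannot lie inside one phase. There are thus at most $L$ cycles and at most $\lambda L$ epochs. If epoch $e$ has length $\tau_e$ and meets $L_e$ phases, then $\sum_e\tau_e\le T$ and $\sum_eL_e\le L+\lambda L$. By Lemmas 4 and 5 and Cauchy–Schwarz, the quantity (4), summed over time and averaged over the agents, is
$$O\Big(\sum_e\big(\lambda^{9/2}\sqrt{vL_e\tau_e}+\lambda^4L_e\big)\Big)=O\big(\lambda^5(\sqrt{vLT}+L)\big).$$
The complementary event adds at most $1$ in expectation. Finally, the role of each agent is uniformly distributed, so its expected regret equals the average. ∎

**Theorem 2.** *In expectation, LC-TRACK$(g)$ uses $O(\lambda^5gL)$ rounds, and each agent exchanges $O(\lambda^7L)$ bits. When $g=1$, it uses $O(\lambda L)$ rounds and transmits no reward statistics.*

*Proof.* By the previous proof, the expected number of epochs is at most $\lambda L+1$. A change of epoch takes one round and $O(N)$ messages of $O(\lambda^2)$ bits.

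All other messages belong to windows with $q_W\ge2$. Such windows exist only if $g\ge2$, in which case $Kg\le N$. Each has $q_W$ checkpoints, common to all arms. For each arm it produces at most $q_W$ reports per dyadic length and at most $q_W$ closure notices, each of $O(\lambda)$ bits.

Lemma 1 gives $\sum_Wq_W\le17g\lambda^4$. An epoch therefore uses $O(g\lambda^4)$ rounds and $O(N\lambda^6)$ bits. The random roles divide the expected traffic equally among the agents. ∎

The same algorithm adapts to gradual drift. Let $V=\sum_{t<T}\max_a|\mu_{t+1}(a)-\mu_t(a)|$.

**Corollary 1.** *If $V\le T(K/N)^2$, the largest choice of $g$ gives*
$$R_n(T)=\tilde O\big(1+\sqrt{KT/N}+(KV/N)^{1/3}T^{2/3}\big).$$

*Proof.* Cut the horizon greedily into intervals of length at most $m$ and internal variation at most $\frac12\sqrt{K/(Nm)}$. An arm that is optimal at the start of such an interval is safe on it. Hence $L\le1+T/m+2V\sqrt{Nm/K}$.

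Put $u=(NV^2T/K)^{1/3}$. If $0<u<T$, the choice $m=\lceil T/u\rceil$ gives $L\le1+4u$, and otherwise this bound is trivial. The hypothesis says that $u\le KT/N$, so $u\le\sqrt{uKT/N}$. Now apply Theorem 1. ∎

## VI. Lower Bounds

In this section the agents may know $L$, share randomness and send messages of any size. Let $\mathcal I_L$ be the set of Bernoulli instances whose means change at most $2L$ times and whose horizon splits into $L$ intervals, each with an arm that is optimal throughout. These instances have at most $L$ phases.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every algorithm whenever $T\ge KL$.*

*(a) On some instance of $\mathcal I_L$, some agent has regret at least $c\sqrt{LKT/N}$.*

*(b) Suppose that on every instance of $\mathcal I_L$, agent $n$ receives messages in at most $L/8$ rounds in expectation. Then $R_n(T)\ge c\sqrt{LKT}$ on some instance of $\mathcal I_L$.*

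*(c) Suppose that on every instance of $\mathcal I_L$, the expected number of rounds is at most $B$. Then for each agent $n$, on some instance of $\mathcal I_L$,*
$$R_n(T)\ge cL\sqrt{\frac T{(B+L)\ln(32N)}} .$$

The difficulty in (c) is that any of the $N$ agents can open a round when its own data look suspicious. The next lemma shows that this gains only a logarithmic factor.

Consider a block of $m$ steps, and fix the history before it and all of the algorithm's random seeds. Put $\alpha=\ln(32N)$ and $\varepsilon=1/(8\sqrt{\alpha m})$. Under $\mathbb P_0$, all means in the block equal $1/2$. Under $\mathbb P_\pm$, arm 1 instead has mean $1/2\pm\varepsilon$. Let $F$ be the event that a round follows one of the first $m-1$ steps.

**Lemma 6 (silence).** *If $\mathbb P_0(F)\le1/100$, then the expected regret of each agent in the block, averaged over the two signs, is at least $\varepsilon m/8$.*

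*Proof.* The *silent run* of agent $n$ is its behaviour in the block if it receives nothing. Let $F_n$ be the event that in this run it sends a message after one of the first $m-1$ steps. From that point on, let the silent run play arm 1. The silent runs of different agents are independent under each of the three measures. Moreover $F=\bigcup_nF_n$, and outside $F$ the actual runs equal the silent ones. By independence,
$$\sum_n\mathbb P_0(F_n)\le-\ln(1-\mathbb P_0(F))\le0.0101 .$$

Fix a sign. The likelihood ratio of one silent run with respect to $\mathbb P_0$ is $Z=\prod_t(1\pm2\varepsilon c_t\xi_t)$. Here $c_t$ indicates a pull of arm 1 and is determined by earlier rewards, and the $\xi_t$ are independent uniform signs under $\mathbb P_0$. For $\gamma>0$ it follows that
$$\mathbb E_0Z^\gamma\le\cosh(2\gamma\varepsilon)^m\le e^{\gamma^2/(32\alpha)}. \tag{5}$$
Taking $\gamma=\alpha$ gives
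$$\mathbb P_\pm(Z>e^2)\le e^{-2(\alpha-1)}\,\mathbb E_0Z^\alpha\le e^{-\alpha}=\frac1{32N}.$$
Hence $\mathbb P_\pm(F_n)\le e^2\,\mathbb P_0(F_n)+1/(32N)$. Summing over the agents yields $\mathbb P_\pm(F)\le1/8$.

Taking $\gamma=2$ in (5) shows that the laws of one silent run under $\mathbb P_\pm$ and $\mathbb P_0$ are at total variation distance at most $\frac12\sqrt{\mathbb E_0Z^2-1}\le1/8$.

Let $A$ be the event that the silent run of the given agent pulls arm 1 at most $m/2$ times. Then $\mathbb P_+(A)+\mathbb P_-(A^c)\ge3/4$, and so
$$\mathbb P_+(A\setminus F)+\mathbb P_-(A^c\setminus F)\ge1/2 .$$
On each of these two events, under its respective measure, the agent's regret is at least $\varepsilon m/2$. ∎

*Proof of Theorem 3.* For (a) and (b) we use Lemma A.1 of Auer et al. (2002), averaged over the arms. Suppose a uniformly random arm has Bernoulli mean $1/2+\varepsilon$ and the others have mean $1/2$. The lemma shows that, for any learner making $M$ pulls, the expected fraction spent on the good arm is at most
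$$\frac1K+\frac12\sqrt{-\frac MK\ln(1-4\varepsilon^2)} .$$
For $M\ge K$ and $\varepsilon=\frac18\sqrt{K/M}$, this is at most $3/4$.

Divide the horizon into $L$ stretches of length $m=\lfloor T/L\rfloor\ge K$, extending the last one over any leftover steps. Choose the good arm independently in each stretch.

(a) View the team as one learner making $M=Nm$ pulls per stretch. The average regret per agent is at least $L\varepsilon m/4=L\sqrt{Km/N}/32$.

(b) Take $M=m$. If agent $n$ received nothing during a stretch, it would be a single learner and would make at least $m/4$ suboptimal pulls in expectation. Its actual play differs from this only if it receives a message during the stretch. Its regret is therefore at least $\varepsilon m(L/4-L/8)=L\sqrt{Km}/64$.

(c) Now let
$$m=\max\Big(1,\Big\lfloor\frac T{1600(B+L)}\Big\rfloor\Big),\qquad M=\Big\lfloor\frac T{2Lm}\Big\rfloor\ge\frac T{4Lm}.$$
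Form $L$ stretches, each consisting of $2M$ blocks of length $m$. Independently in each stretch, choose a uniformly random *special* block and a uniformly random sign. In the special block, arm 1 has mean $1/2\pm\varepsilon$ as in Lemma 6. All other means equal $1/2$. Every such instance lies in $\mathcal I_L$.

For $i\le M$, let $\rho_{s,i}$ be the probability of the event $F$ for block $i$ of stretch $s$, given that the special block of that stretch comes later. This condition has probability at least $1/2$, so $\sum_s\sum_{i\le M}\rho_{s,i}\le2B$.

The history before block $i$ has the same law whether the special block is block $i$ or a later one. By Markov's inequality, given that block $i$ is special, the hypothesis of Lemma 6 holds with probability at least $1-100\rho_{s,i}$. The regret of agent $n$, averaged over the instances, is thus at least
$$\sum_{s=1}^L\sum_{i=1}^M\frac{1-100\rho_{s,i}}{2M}\cdot\frac{\varepsilon m}8=\frac{\varepsilon m}{16}\Big(L-\frac{100}M\sum_{s,i}\rho_{s,i}\Big).$$
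If $m=1$, every $\rho_{s,i}$ is zero. Otherwise $M\ge400(B+L)/L$. In both cases the bracket is at least $L/2$, so the regret is at least $L\sqrt{m/\alpha}/256$. Finally, $m\ge T/(3200(B+L))$. ∎

Consider the algorithms that use at most $B$ rounds in expectation on every instance with at most $L$ phases. Let $R^*(B)$ be the smallest worst-case value of $\max_nR_n(T)$ that they attain on these instances.

**Corollary 2.** *Let $T\ge KL$. For an absolute constant $C$,*
$$R^*(B)=\begin{cases}\tilde\Theta\big(\sqrt{LKT}\big), & B\le L/8,\\[1mm] \tilde\Theta\big(\sqrt{LKT/N}+L\sqrt{T/B}\big), & C\lambda^5L\le B\le T.\end{cases}$$

*Proof.* The lower bounds are Theorem 3. For the first upper bound, let each agent run LC-TRACK alone. An arm that is safe for $N$ agents is also safe for one.

For the second, let $C$ be the constant in the round bound of Theorem 2, and take the largest permitted $g$ with $C\lambda^5gL\le B$. Then either $v\le2K/N$ or $v=1/g\le2C\lambda^5L/B$. Apply Theorem 1 and use $L\le L\sqrt{T/B}$. ∎

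**Remark 1.** When $L=1$, the proof of Theorem 3(c) uses nothing after the special block. The new mean may therefore persist to the horizon, so that the instance changes at most once. Guaranteeing regret $\gamma\sqrt{KT/N}$ against a single change thus requires
$$B+1\ge\frac{c^2N}{\gamma^2K\ln(32N)} .$$
If every agent speaks in every round, as in LCC-UCB, each must then send about $N/K$ messages. LC-TRACK avoids this cost because most of its rounds involve only a small part of the team.

## VII. Extension to General Network Structures

Now let the agents be the vertices of a known connected graph of diameter $D\ge1$, where a message crosses one edge per step. Messages are relayed along shortest paths and held so that each takes exactly $D$ steps. The behaviour of each role then does not depend on which vertex holds it.

LC-TRACK-GRAPH differs from LC-TRACK in two ways.

1. Owners process step $t$ at time $t+D$, when its reports have arrived. Each owner sends at most one alarm message per epoch.
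2. Suppose the earliest alarm concerns step $t$. It reaches the coordinator at time $t+2D$, and the coordinator announces $t$ and the window. The owners restore their state to that of step $t$, prune the pool and reply. The next epoch begins after step $t+5D$.

**Theorem 4.** *Under LC-TRACK-GRAPH, every agent has regret*
$$R_n(T)=O\big(\lambda^5(\sqrt{vLT}+DL)\big).$$
*In expectation, it uses $\tilde O(DgL)$ rounds, and the number of bits exchanged, averaged over the agents, is $\tilde O(DL)$.*

*Proof.* Regard an epoch as ending at the step $t$ of its earliest alarm. Given the tape and the leader, the owners' decisions about steps up to $t$ are the same as in LC-TRACK. The only difference within the epoch is that an agent may remain in a closed probe for up to $2D$ further steps.

Lemmas 1, 2(a), 3 and 4 are therefore unchanged, and the bound in Lemma 2(b) becomes $-20\theta_W-2D$. This raises the probing cost of an epoch by at most
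$$\frac{KD}{N\kappa\lambda}\sum_Wq_W\le17D\lambda^3 .$$
The steps between two epochs cost each agent at most $5D$, and the initial announcements cost $O(D)$. The cycles still occupy disjoint time spans, so there are at most $\lambda L$ epochs with probability at least $1-1/T$. Summing as in Theorem 1 gives the regret bound.

The count in Theorem 2 included every report that a schedule could generate, so it covers the late reports as well. Each message now crosses at most $D$ edges, and each round is spread over $O(D)$ steps. ∎

With $D=1$, this shows that allowing replies within a round affects our upper bounds only by constants. With $L=1$, it may be compared with the bound $\tilde O(D\sqrt{D(K/N+K_G)T})$ of Agarwal et al. for stationary rewards and maximum degree $K_G$.

## VIII. Conclusion

A team can track a changing best arm at the centralized rate $\tilde O(\sqrt{LKT/N}+L)$ while each agent exchanges polylogarithmically many bits per phase, without knowing the number of phases. The bit count and the trade-off between regret and rounds are optimal up to logarithmic factors. Dividing the arms among up to $K$ agents costs only polylogarithmically many rounds per phase. Each further gain from averaging requires proportionally more rounds.

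We have not optimized the logarithmic factors, and the constants are chosen for the proofs rather than for practice. The term $DL$ on general graphs is not claimed to be optimal. The analysis also relies on the means being fixed in advance, and the communication needed against an environment that reacts to the leader remains open.
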